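\documentclass[a4paper,USenglish]{lipics-v2021}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\SetKwInput{KwData}{Input}
\SetKwInput{KwResult}{Output}
\newtheorem{fact}{Fact}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Rand}{Rand}
\nolinenumbers
\hideLIPIcs

\title{Three Growth Rates for Graph Reconstruction with a Connected Components Oracle}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Three Growth Rates for Graph Reconstruction}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Graph algorithms analysis}
\keywords{graph reconstruction, query complexity, randomization, hereditary classes}

\begin{document}
\maketitle

\begin{abstract}
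A connected components (CC) query on a hidden $n$-vertex graph returns the components of the subgraph induced by a chosen vertex set. Harviainen and Parviainen showed that polylogarithmically many such queries reconstruct a sparse graph, but for fixed degree or degeneracy their adaptive lower bounds do not grow with $n$. We ask which growth rates in $n$ actually occur, and whether they depend on the use of randomness. We prove the following:
\begin{enumerate}
\item For every fixed maximum degree $\Delta\ge2$, the query complexity is $\Theta(\log\log n)$ with randomness and $\Theta(\log n)$ without it. For general $\Delta$ we determine both complexities up to a factor $\OO(\log\Delta)$, and the randomized one is $\Theta(\Delta^2)$ when $\Delta\ge\log^2n$.
\item For every fixed degeneracy $d\ge2$, the query complexity is $\Theta(\log n)$ with randomness and $\Theta(\log^2n)$ without it.
\item Every hereditary graph class has randomized query complexity $\OO(1)$, $\Theta(\log\log n)$, or $\Omega(\log n)$, and we characterize the three cases. For classes of bounded degeneracy, the last case is $\Theta(\log n)$.
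\end{enumerate}
\end{abstract}

\section{Introduction}

In \textsc{Graph Reconstruction} (GR), an algorithm knows the vertices of a \emph{hidden graph} and has to find its edges by querying an \emph{oracle}. The number of queries needed has been studied for oracles that detect edges~\cite{Angluin08}, count edges~\cite{Grebinski00}, report distances~\cite{Kannan18}, count components~\cite{Black25}, and test separation, as in the learning of Markov networks~\cite{Korhonen24}.

These oracles give short answers, so even a path takes polynomially many queries. Oracles with long answers behave differently. Konrad et al.~\cite{Konrad25} showed that $\OO(\Delta^2\log n)$ randomized maximal independent set (MIS) queries reconstruct a graph of maximum degree $\Delta$, and Michel and Scott~\cite{Michel25} showed that $\Omega(\Delta^2\log(n/\Delta)/\log\Delta)$ are necessary.

Harviainen and Parviainen~\cite{HP} introduced the connected components (CC) oracle, which partitions a queried set $Q$ into the components of $G[Q]$. Their randomized algorithms use $\OO(\Delta^2\log n)$ queries for maximum degree $\Delta$ and $\OO(d^2\log^2n)$ queries for degeneracy $d$. Their deterministic algorithms have the same dependence on $n$. The corresponding lower bounds are $\Omega(\Delta^2)$ and $\Omega(d^2)$, and they leave the gaps open. We know of no later improvement.

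In this paper, we fix a class of graphs and ask how the number of CC queries can grow with $n$. Which rates are possible, what structure decides between them, and does randomness change the rate? Comparing the size of a sparse class with the length of an answer is of no help, since one partition can carry $\Theta(n\log n)$ bits, as many as the whole graph.

{\bf The complexity of a class.} For a graph class $\cC$, let $\Det_\cC(n)$ be the least worst-case number of CC queries with which a deterministic algorithm reconstructs every member of $\cC$ on $n$ given vertices. Define $\Rand_\cC(n)$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on each member. Algorithms are adaptive unless stated otherwise, and only queries are counted. A \emph{round} is a batch of queries chosen before any of them is answered. Our randomized algorithms succeed \emph{with high probability}, which here means $1-\OO(1/n)$.

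{\bf Our contributions.} Tables~\ref{table:ub} and~\ref{table:lb} list our bounds. For bounded degree, three rounds and $\OO(\log\log n)$ queries suffice. This is exponentially fewer than in~\cite{HP} and than is possible with MIS queries. The bound is optimal already for disjoint unions of paths. It needs both randomness and adaptivity: without either one, $\Omega(\log n)$ queries are necessary. For $\Delta\ge\log^2n$, we match the lower bound $\Omega(\Delta^2)$ of~\cite{HP}.

For bounded degeneracy, the second logarithm in the bound of~\cite{HP} turns out to be exactly the price of determinism. We remove it with a randomized algorithm and prove that no deterministic algorithm can do so, even for $d=2$.

Finally, we classify hereditary classes (Theorem~\ref{thm:classes}). For those of bounded degeneracy, the randomized complexity is $\OO(1)$ if the components have bounded size, $\Theta(\log\log n)$ if the degrees are bounded but the components are not, and $\Theta(\log n)$ otherwise. In particular, it is $\Theta(\log n)$ for planar graphs.

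\begin{table}[ht]
\centering
\caption{Upper bounds for maximum degree $\Delta$ and degeneracy $d$. All our algorithms are adaptive.}\label{table:ub}
\begin{tabular}{ccccc}
\toprule
Result & Complexity & Randomized & Bound in~\cite{HP} & Comments\\
\midrule
Theorem~\ref{thm:degree} & $\OO(\Delta^2\log\log n)$ & yes & $\OO(\Delta^2\log n)$ & three rounds\\
Corollary~\ref{cor:det} & $\OO(\Delta^2\log(2n/\Delta))$ & no & $\OO(\Delta^3\log(n/\Delta))$ & two rounds\\
Theorem~\ref{thm:large} & $\OO(\Delta^2+\Delta\log^2n)$ & yes & $\OO(\Delta^2\log n)$ & -\\
Theorem~\ref{thm:degeneracy} & $\OO(d^{14}\log n)$ & yes & $\OO(d^2\log^2n)$ & -\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{Lower bounds.}\label{table:lb}
\begin{tabular}{ccccc}
\toprule
Result & Complexity & Randomized & Adaptive & Comments\\
\midrule
Theorem~\ref{thm:lb-det} & $\Omega(\Delta^2\log n/\log\Delta)$ & no & yes & $2\le\Delta<n$\\
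Theorem~\ref{thm:lb-degeneracy} & $\Omega(\log^2n)$ & no & yes & $d=2$\\
Theorem~\ref{thm:lb-rand} & $\Omega(\Delta^2\log\log n/\log\Delta)$ & yes & yes & $2\le\Delta<n$\\
Theorem~\ref{thm:lb-nonadaptive} & $\Omega(\log n)$ & yes & no & $\Delta=2$\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools come from elsewhere. The algorithm for bounded degree combines \emph{shattering}~\cite{BEPS16,Beck91} with a local form of two-stage group testing~\cite{DeBonis05}. The algorithm for bounded degeneracy adds two ingredients to the peeling used in~\cite{HP}: the edge reversals of Brodal and Fagerberg~\cite{Brodal99}, and Linial's color reduction~\cite{Linial92} in the oriented form of Barenboim and Elkin~\cite{BE10}. The difficulty is to run them on a graph whose edges are unknown. Our passage from deterministic to randomized lower bounds is inspired by a theorem of Chang, Kopelowitz, and Pettie~\cite{CKP19} on distributed algorithms, but needs a different proof.

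\section{Notation and Preliminaries}

The hidden graph is $G=(V,E)$ with $|V|=n$. We write $N[v]$ for the set consisting of $v$ and its neighbors in $G$, and $[k]$ for $\{1,\dots,k\}$. The logarithm $\log$ is binary. A graph has \emph{degeneracy} at most $d$ if its vertices can be ordered so that each has at most $d$ later neighbors. A class is \emph{hereditary} if it is closed under isomorphism and induced subgraphs. A \emph{linear forest} is a disjoint union of paths.

As in~\cite{HP}, $G^+$ denotes the supergraph of $G$ whose edges are the pairs that no query so far has put in different components. We use the following known results.

\begin{fact}[{\cite[Theorems 16, 20, and 21]{HP}}]\label{fact:hp}
Deterministic algorithms reconstruct graphs of fixed treewidth with $\OO(\log n)$ CC queries, and graphs of fixed degeneracy with $\OO(\log^2n)$ CC queries. For maximum degree at most $\Delta<n$, even randomized algorithms need $\Omega(\Delta^2)$ CC queries.
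\end{fact}

\begin{fact}[Lov\'asz local lemma, see~\cite{AS}]\label{fact:lll}
Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $h$ of the others. If $\ee p(h+1)\le1$, then with positive probability none of them occurs.
\end{fact}

We also need a standard estimate for the number of connected sets.

\begin{lemma}\label{lem:count}
In a graph of maximum degree at most $\Delta$, each vertex lies in at most $(4\Delta)^y$ connected sets of size $y+1$.
\end{lemma}
\begin{proof}
Such a set has a spanning tree rooted at the given vertex. There are at most $4^y$ ordered rooted trees with $y$ edges, and each can be embedded in at most $\Delta^y$ ways once its root is fixed.
\end{proof}

\section{Algorithms}

We first assume that an upper bound on the degree or the degeneracy is given, and remove this assumption at the end of each subsection.

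\subsection{Bounded Maximum Degree}

Let $1\le\Delta\le n$, $r=64\Delta$, and $\ell=\lceil2\ln n\rceil$. Algorithm~\ref{alg:degree} reduces the maximum degree of $G^+$ first to $\OO(\Delta\log n)$ and then to below $2\Delta$, after which the remaining pairs are tested directly.

\begin{algorithm}[ht]
\caption{Reconstruction in three rounds.}\label{alg:degree}
\KwData{A vertex set $V$, a CC oracle, a degree bound $\Delta$}
\KwResult{The hidden graph $G$ or a report of failure}
Color the vertices independently and uniformly with $2r$ colors, and query the union of every two color classes\;
Fail if $G^+$ has a vertex of degree more than $2r\ell$\;
Perform the queries of Lemma~\ref{lem:prune} with $D=2r\ell$\;
Fail if $G^+$ has a vertex of degree at least $2\Delta$\;
\Return the graph found by Lemma~\ref{lem:finish} with $D=2\Delta$\;
\end{algorithm}

\begin{lemma}\label{lem:shatter}
With high probability, $G^+$ has maximum degree at most $2r\ell$ after the first round.
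\end{lemma}
\begin{proof}
There are fewer than $2r^2$ queries, and each contains every vertex independently with probability $1/r$. By Lemma~\ref{lem:count}, the probability that some answer has a component with more than $\ell$ vertices is at most
\[
2r^2\cdot n(4\Delta)^\ell r^{-\ell-1}=2rn\cdot16^{-\ell}=\OO(n^{-3}).
\]
Every two vertices occur together in a query. Hence all neighbors of $v$ in $G^+$ lie in the $2r-1$ reported components that contain $v$.
\end{proof}

The cost of the second round depends on the degree of $G^+$ but not on $n$.

\begin{lemma}\label{lem:prune}
Suppose that $G^+$ has maximum degree at most $D$, where $D\ge\Delta$. There is a deterministic round of $\OO(\Delta^2\log(2D/\Delta))$ queries after which every vertex of degree at most $\Delta$ in $G$ has degree less than $2\Delta$ in $G^+$.
\end{lemma}
\begin{proof}
We may assume $D\ge2\Delta$. Consider the triples $(v,W,U)$ in which $W$ and $U$ are disjoint sets of $\Delta$ neighbors of $v$ in $G^+$. A query \emph{serves} the triple if it contains $v$, avoids $W$, and meets $U$. It suffices to serve all triples. Indeed, suppose that $v$ has degree at most $\Delta$ in $G$ and keeps $2\Delta$ neighbors in $G^+$. We can choose $W$ and $U$ among the kept neighbors so that $W$ contains all neighbors of $v$ in $G$. Then $v$ is isolated in the serving query and loses a neighbor in $U$, a contradiction.

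Put $\beta=(\ee D/\Delta)^\Delta$, so that $\beta\ge\binom D\Delta\ge D$ and $\beta\ge2\ee$. Sample $t=\lceil66\Delta\ln\beta\rceil$ queries, including each vertex in each query independently with probability $p=1/(\Delta+1)$. Since $1/\ee\le(1-p)^\Delta\le1/2$, one query serves a given triple with probability at least $p/(2\ee)\ge1/(11\Delta)$. The event that some triple at $v$ is not served thus has probability at most $\beta^2\ee^{-t/(11\Delta)}\le\beta^{-4}$. It is mutually independent of the corresponding events at all vertices except the at most $D^2$ others within distance two in $G^+$. As $\ee(D^2+1)\le\beta^3$, Fact~\ref{fact:lll} gives a family that serves all triples. This property depends only on the known graph $G^+$, so exhaustive search finds such a family.
\end{proof}

\begin{lemma}\label{lem:finish}
If $G^+$ has maximum degree at most $D$, then one deterministic round of at most $2D^2$ queries determines $G$.
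\end{lemma}
\begin{proof}
An edge of $G^+$ shares an endpoint with, or is joined by an edge to, at most $2D(D-1)$ other edges. Greedy coloring therefore partitions the edges of $G^+$ into at most $2D^2$ induced matchings. Querying the vertex set of such a matching shows which of its edges belong to $G$.
\end{proof}

\begin{theorem}\label{thm:degree}
Algorithm~\ref{alg:degree} solves GR for graphs of maximum degree at most $\Delta$ with high probability, using $\OO(\Delta^2\log\log n)$ CC queries in three rounds.
\end{theorem}
\begin{proof}
Correctness follows from Lemmas~\ref{lem:shatter}--\ref{lem:finish}. The first and third rounds have $\OO(\Delta^2)$ queries. In the second round, $D/\Delta=128\ell=\OO(\log n)$.
\end{proof}

\subsubsection{Derandomization}

Only the first round is random. Skipping it and taking $D=n$ in the second round gives the following.

\begin{corollary}\label{cor:det}
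A deterministic algorithm solves GR for graphs of maximum degree at most $\Delta$ with $\OO(\Delta^2\log(2n/\Delta))$ CC queries in two rounds.
\end{corollary}

\subsubsection{Large $\Delta$}

When $\Delta$ is large, the first round already makes the degrees in $G^+$ small on average over every neighborhood. We say that an edge \emph{touches} a set if it has an endpoint there.

\begin{lemma}\label{lem:average}
With high probability, after the first round of Algorithm~\ref{alg:degree}, every set $N[w]$ is touched by at most $2r(2r+3\ell\ln n)$ edges of $G^+$.
\end{lemma}
\begin{proof}
Partition the pairs of colors into $2r-1$ perfect matchings. Fix $w$ and one matching. Its queries $Q_1,\dots,Q_r$ partition $V$, and each vertex chooses its part independently and uniformly. Let $Y_j$ be the total size of the components of $G[Q_j]$ that meet $N[w]$. Every edge of $G^+$ lies inside a reported component. By a union bound over $w$ and the matchings, it is thus enough to show that $\sum_jY_j^2\le2r+3\ell\ln n$ with probability $1-\OO(n^{-3})$.

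Add an auxiliary vertex adjacent to all of $N[w]$. The resulting graph has maximum degree at most $2\Delta$. If $Y_j\ge y_j$, then $Q_j$ contains $y_j$ vertices that form a connected set together with the auxiliary vertex. The sets chosen in different $Q_j$ are disjoint, so Lemma~\ref{lem:count} gives, for all nonnegative integers $y_1,\dots,y_r$,
\begin{equation}\label{eq:tail}
\Pr(Y_j\ge y_j\text{ for all }j)\le\prod_j(8\Delta/r)^{y_j}\le\prod_j\ee^{-2y_j}.
\end{equation}
Let $\varphi(y)=\exp(\min\{y,\ell\}^2/\ell)$. Write $\varphi(Y)=\sum_{y\ge0}\delta_y\mathbf 1[Y\ge y]$, where $\delta_0=1$ and $\delta_y=\varphi(y)-\varphi(y-1)$ for $y\ge1$. For $y\ge1$ we have $0\le\delta_y\le2y\ee^y/\ell$. Expanding the product and applying~\eqref{eq:tail},
\[
\EE\prod_j\varphi(Y_j)\le\Big(1+\frac2\ell\sum_{y\ge1}y\ee^{-y}\Big)^r\le\ee^{2r/\ell}.
\]
By Markov's inequality, $\sum_j\min\{Y_j,\ell\}^2\le2r+3\ell\ln n$ with probability at least $1-n^{-3}$. Finally, some $Y_j$ exceeds $\ell$ with probability at most $r\ee^{-2\ell}=\OO(n^{-3})$.
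\end{proof}

The remaining pairs can now be tested by the usual halving scheme for contention resolution.

\begin{theorem}\label{thm:large}
A randomized algorithm solves GR for graphs of maximum degree at most $\Delta$ with high probability, using $\OO(\Delta^2+\Delta\log^2n)$ CC queries.
\end{theorem}
\begin{proof}
Perform the first round of Algorithm~\ref{alg:degree} and call all edges of $G^+$ \emph{open}. A later query containing $u$ and $v$ \emph{decides} $uv$ if it separates them or has $\{u,v\}$ as a component. We then know whether $uv\in E$, and the pair is no longer open.

Suppose that every $N[w]$ is touched by at most $M$ open pairs, where $M\ge1$ is a known integer. A \emph{stage} repeats the following $\OO(M+\log n)$ times: select each open pair independently with probability $1/(3M)$, and query all endpoints of the selected pairs.

Fix $w$ and an open pair $uv$ touching $N[w]$. With probability at least $1/(3\ee M)$, it is the only selected pair touching $N[u]\cup N[v]\cup N[w]$, and then it is decided. These events are disjoint for different pairs touching $N[w]$. So while more than $M/2$ such pairs are open, each query decides one of them with probability at least $1/(6\ee)$. By a Chernoff bound, at most $M/2$ are open after the stage, except with probability $n^{-3}$.

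Start with $M=\OO(\Delta^2+\Delta\log^2n)$ from Lemma~\ref{lem:average}, and replace $M$ by $\lfloor M/2\rfloor$ after each stage. After $\OO(\log n)$ stages and $\OO(M+\log^2n)$ queries in total, with high probability no pair is open.
\end{proof}

\subsubsection{Unknown $\Delta$}

Let the algorithm of Theorem~\ref{thm:large} report failure if an open pair remains. Then none of our three algorithms ever outputs a wrong graph, whatever value of $\Delta$ it is given. We can thus try the values $1,2,4,\dots$, capped at $n$, until a run succeeds. With high probability, and always in the deterministic case, we stop no later than at the first valid degree bound. The costs grow geometrically, so the same query bounds hold, with more rounds.

\subsection{Bounded Degeneracy}

The algorithm of~\cite{HP} peels off $\OO(\log n)$ layers of low-degree vertices and spends $\OO(\log n)$ queries on each. For fixed $d$, we spend only $\OO(1)$ queries per layer. We therefore peel some vertices too early, and have to find and return them while the peeling continues. This requires testing all earlier layers at once. The edges are identified only at the very end.

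For $d\ge1$, set
\[
p=\frac1{4d+1},\qquad K=\Big\lceil\frac{\ln(16\ee d)}p\Big\rceil,\qquad \Lambda=2(K+1),\qquad \chi=q^2,
\]
where $q$ is a prime with $2(K^2+K)<q\le4(K^2+K)$.

Each vertex has a \emph{stamp} $\pi(v)$, which is a positive integer or $\infty$. The vertices with finite stamps are \emph{placed} and form the set $A$, and $B=V\setminus A$. Adjacent placed vertices will always have different stamps. We direct every edge of $G$ that touches $A$ towards the larger stamp, and write $N^+(v)$ for the set of out-neighbors of $v\in A$. The algorithm knows the stamps but not these sets. A placed vertex is \emph{overloaded} if $|N^+(v)|>K$. To \emph{evict} a vertex is to reset its stamp to $\infty$. This does not reduce the out-degree of any other placed vertex, so a set of overloaded vertices can be evicted one at a time, each still being overloaded at its turn.

The following structure lets all placed vertices test their out-neighbors without interference from their in-neighbors.

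\begin{definition}[Labeling]
A \emph{$k$-labeling} consists of a coloring $c\colon V\to\{0,\dots,k\}$ with $c^{-1}(0)=B$ and a list $\Gamma(v)\subseteq\{0,\dots,k\}$ for each $v\in A$, such that for every $v\in A$:
\begin{enumerate}
\item $0\in\Gamma(v)$ and $c(v)\notin\Gamma(v)$;
\item $c(u)\in\Gamma(v)$ for every out-neighbor $u$ of $v$; and
\item $c(u)\notin\Gamma(v)$ for every in-neighbor $u$ of $v$.
\end{enumerate}
\end{definition}

A labeling survives an eviction: the evicted vertex gets color $0$, which is in every list, and becomes an out-neighbor of all its placed neighbors.

\begin{lemma}\label{lem:broadcast}
Given a $k$-labeling and a set $S\subseteq V$, we can find all $v\in A$ with $N^+(v)\cap S\ne\emptyset$ using $k^2$ queries.
\end{lemma}
\begin{proof}
For each $a\in[k]$ and $b\in\{0,\dots,k\}\setminus\{a\}$, query $X\cup Y$, where
\[
X=\{v\in A: c(v)=a,\ b\in\Gamma(v)\},\qquad Y=S\cap c^{-1}(b).
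\]
The set $X$ is independent by properties 1 and 2. By property 3, a vertex of $X$ has no in-neighbor in $Y$. Hence it is non-isolated in $G[X\cup Y]$ exactly when it has an out-neighbor in $Y$. By property 2, every edge directed from $A$ into $S$ goes from $X$ to $Y$ in one of the queries.
\end{proof}

We call this operation \emph{broadcasting} $S$, and say that the vertices found \emph{hear} $S$. Broadcasts allow us to add a layer without increasing the number of colors.

\begin{lemma}\label{lem:relabel}
Suppose that we have a $\chi$-labeling, and give an independent set $I\subseteq B$ a new stamp larger than all finite stamps. Then we can obtain a $\chi$-labeling again with $\OO(\chi^3)$ queries, after evicting only overloaded vertices.
\end{lemma}
\begin{proof}
Give the vertices of $I$ the color $\chi+1$ and the list $\{0\}$, and add $\chi+1$ to the lists of the previously placed vertices. This is a $(\chi+1)$-labeling, and we use it for all broadcasts below.

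First broadcast each nonzero color class. For every $v\in A$, this gives the set $P_1(v)$ of colors of its placed out-neighbors. Evict all $v$ with $|P_1(v)|>K$. Next broadcast $\{u\in A:a\in P_1(u)\}$ for each nonzero color $a$. This gives
\[
P_2(v)=\bigcup_{u\in N^+(v)\cap A}P_1(u).
\]
Evict all $v$ with $|P_2(v)|>K^2$. In both steps, the evicted vertices are overloaded.

Consider the vertices that are still placed. If $v\to u$ among them, then $c(u)\in P_1(v)$ and $c(u)\ne c(v)$. If $v\to u\to x$ among them, then $c(x)\in P_2(v)$, and $c(x)\ne c(v)$ because $\Gamma(u)$ contains $c(x)$ but not $c(v)$.

Assign to the colors $a\in[\chi+1]$ distinct polynomials $f_a$ of degree at most two over $\mathbb F_q$. Two of them agree in at most two points. Since $q>2(K^2+K)$, for each $v\in A$ there is a point $z_v$ with
\[
f_{c(v)}(z_v)\ne f_a(z_v)\quad\text{for all }a\in(P_1(v)\cup P_2(v))\setminus\{c(v)\}.
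\]
Let $c'(v)=(z_v,f_{c(v)}(z_v))$, viewed as an element of $[\chi]$, and let $c'=0$ on $B$. By the previous paragraph, $c'$ gives different colors to the ends of every directed path of length one or two within $A$.

Finally, broadcast each nonzero color class of $c'$ to find $\Gamma'(v)=\{0\}\cup c'(N^+(v))$. The pair $(c',\Gamma')$ has property 2 by definition. Paths of length one give property 1, and paths of length two give property 3. We have used $\OO(\chi)$ broadcasts.
\end{proof}

\begin{algorithm}[ht]
\caption{Reconstruction by peeling with evictions.}\label{alg:degeneracy}
\KwData{A vertex set $V$, a CC oracle, a degeneracy bound $d$}
\KwResult{The hidden graph $G$ with high probability}
Give every vertex the stamp $\infty$ and the color $0$\;
\For{\textup{phase} $\tau=1,\dots,\lceil(12\ee/p)\ln n\rceil$}{
 Query a set $Q$ containing each vertex of $B$ independently with probability $p$\;
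 Give the stamp $\tau$ to the set $I$ of isolated vertices of $G[Q]$\;
 Restore a $\chi$-labeling by Lemma~\ref{lem:relabel}\;
 \For{$\lceil\log_{4/3}(4\Lambda)\rceil$ \textup{inspections}}{
  Assign the vertices of $V$ independently and uniformly to $(K+1)^2$ groups\;
  Broadcast every group, then evict all vertices that heard more than $K$ groups\;
 }
}
Broadcast $\lceil4\ee(K+1)\ln n\rceil$ sets, each containing every vertex independently with probability $1/(K+1)$\;
Call $u\ne v$ a \emph{candidate} of $v\in A$ if $v$ heard each of these sets that contains $u$\;
\Return the graph joining each placed vertex to its candidates\;
\end{algorithm}

Algorithm~\ref{alg:degeneracy} evicts only overloaded vertices, but an eviction can overload other vertices and start a cascade. Such a cascade moves towards larger stamps, so we weight vertices by their age. Once the stamp $\tau$ has been assigned, and until the next one is, let an overloaded vertex have \emph{weight}
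\[
w(v)=|N^+(v)|\cdot\Lambda^{\tau-\pi(v)}.
\]
All other vertices have weight zero. Let $\Psi$ be the total weight.

\begin{lemma}\label{lem:evict}
Evicting an overloaded vertex $v$ decreases $\Psi$ by at least $w(v)/2\ge1$. An inspection multiplies $\Psi$ by at most $3/4$ in expectation.
\end{lemma}
\begin{proof}
The eviction removes the weight $w(v)$. The only other weights that change are those of the placed out-neighbors of $v$. Each of these gains one out-neighbor and has stamp at least $\pi(v)+1$. Its weight thus grows by at most $(K+1)\Lambda^{\tau-\pi(v)-1}=\Lambda^{\tau-\pi(v)}/2$. The total growth is at most $w(v)/2$.

In an inspection, any $K+1$ fixed vertices fall into distinct groups with probability at least $1-\binom{K+1}2/(K+1)^2\ge1/2$. So each overloaded vertex is evicted with probability at least $1/2$. Its weight does not decrease while others are evicted before it. The expected decrease of $\Psi$ is therefore at least $\Psi/4$.
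\end{proof}

\begin{theorem}\label{thm:degeneracy}
Algorithm~\ref{alg:degeneracy} solves GR for graphs of degeneracy at most $d$ with high probability, using $\OO(d^{14}\log n)$ CC queries.
\end{theorem}
\begin{proof}
We show that $\Phi=|B|+4\Lambda\Psi$, which is initially $n$, decreases geometrically. Condition on the state at the start of a phase, and let $B$, $\Psi$, and $\Phi$ refer to that state. Placing $I$ does not change the out-degree of any previously placed vertex. It changes the total weight to $\Psi_1=\Lambda\Psi+W$, where $W$ is the sum of the degrees in $G[B]$ of those vertices of $I$ whose degree in $G[B]$ exceeds $K$.

The degrees in $G[B]$ sum to at most $2d|B|$, so at least half of them are at most $4d$. A vertex of degree $j$ joins $I$ with probability $p(1-p)^j$. Hence
\[
\EE|I|\ge\frac{p|B|}{2\ee},\qquad \EE W\le p\,\ee^{-pK}\cdot2d|B|\le\frac{p|B|}{8\ee}.
\]
By Lemma~\ref{lem:evict}, the rest of the phase evicts at most $\Psi_1$ vertices and, given $I$, ends with expected total weight at most $\Psi_1/(4\Lambda)$. The value $\Phi'$ at the end of the phase therefore satisfies
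\[
\EE\Phi'\le|B|-\EE|I|+2\,\EE\Psi_1\le\Big(1-\frac p{4\ee}\Big)|B|+2\Lambda\Psi\le\Big(1-\frac p{4\ee}\Big)\Phi.
\]
After the last phase, $\EE\Phi\le n^{-2}$. As $\Phi$ is a nonnegative integer, it is zero with probability at least $1-n^{-2}$. Then all vertices are placed and none is overloaded.

Suppose that this is the case. Every out-neighbor of $v$ is a candidate of $v$. For any other vertex $u\ne v$, each final set contains $u$ and avoids $N^+(v)$ with probability at least $1/(\ee(K+1))$. So $u$ is a candidate with probability at most $n^{-4}$, and the output is $G$ with probability at least $1-n^{-2}$.

There are $\OO(d\log n)$ phases with $\OO(\chi^3)=\OO(K^{12})$ queries each, and the final broadcasts take $\OO(K\chi^2\log n)$ queries. The bound follows from $K=\OO(d\log(2d))$.
\end{proof}

Note that the algorithm uses only the isolated vertices in each answer.

\subsubsection{Unknown $d$}

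Try $d=1,2,4,\dots$, and accept a run if all vertices are placed and each has at most $K$ candidates. Broadcasts are correct whether or not $d$ is a valid bound, so an accepted run has no overloaded vertex. By the proof above, each run is accepted with a wrong output with probability at most $n^{-2}$. A run with a valid bound is accepted with probability at least $1-2n^{-2}$. With high probability, we thus obtain $G$ within the query bound of Theorem~\ref{thm:degeneracy}.

\section{Lower Bounds}

We first give adversaries against deterministic algorithms and then derive randomized bounds from them. An adversary \emph{survives} $t$ queries if it can answer them so that two different graphs of the class agree with all its answers.

\subsection{Deterministic Algorithms}

Our adversaries rest on one observation. If each query contains all or none of a connected set, then the answers do not depend on how that set is connected internally.

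\begin{lemma}\label{lem:path}
A deterministic algorithm needs more than $\log(n/3)$ CC queries to reconstruct a path on $n\ge3$ vertices.
\end{lemma}
\begin{proof}
Maintain a set $C$, initially $V$, and a list of the other vertices. The possible graphs are the paths that visit $C$ in any order and then follow the list. On a query $Q$, replace $C$ by the larger of $C\cap Q$ and $C\setminus Q$, and put the other part at the front of the list. All paths that are still possible give the same answer to $Q$. After at most $\log(n/3)$ queries we have $|C|\ge3$, so at least two paths are possible.
\end{proof}

For stronger bounds, the adversary has to reuse vertices that queries have already told apart. It does so by never reporting two of them in different components. Its \emph{state} consists of a graph $H$ of committed edges, a set $L$ of \emph{live} vertices, and a family of disjoint nonempty subsets of $L$ called \emph{cells}. Let $Q_1,Q_2,\dots$ be the queries. Each cell $C$ has a \emph{signature} $\sigma(C)$, which is a set of indices $i$, each satisfying $C\subseteq Q_i$. Let $H_i$ be $H$ together with a clique on every cell whose signature contains $i$. The state is \emph{valid} if, for every answered query $Q_i$,
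\begin{itemize}
\item the answer given is the set of components of $H_i[Q_i]$, and
\item all vertices of $L\cap Q_i$ lie in the same component.
\end{itemize}

\begin{lemma}\label{lem:moves}
The following moves preserve validity.
\begin{description}
\item[Link:] Add to $H$ an edge between two live vertices, if it is not yet present.
\item[Split:] Divide a cell into two nonempty cells with the same signature, and link a vertex of one to a vertex of the other.
\item[Close:] Link the vertices of a cell along a path, and remove the cell from the family.
\item[Create:] Form a cell with empty signature from live vertices that are in no cell.
\item[Kill:] Remove from $L$ a vertex that is in no cell.
\end{description}
If a valid state has no cells and $u,v$ are distinct live vertices, then both $H$ and $H+uv$ agree with all answers.
\end{lemma}
\begin{proof}
A link affects $H_i[Q_i]$ only if both ends are in $Q_i$, and then they are already in the same component. Splitting or closing $C$ adds links and, for $i\in\sigma(C)$, deletes some edges of $H_i$ inside $C$. The set $C\subseteq Q_i$ remains connected, so the components do not change. The last two moves change no $H_i$ and do not enlarge $L$. Without cells we have $H_i=H$ for all $i$, and adding $uv$ is a link.
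\end{proof}

\begin{theorem}\label{thm:lb-det}
For $2\le\Delta<n$, a deterministic algorithm needs $\Omega(\Delta^2\log n/\log\Delta)$ CC queries to solve GR for graphs of maximum degree at most $\Delta$.
\end{theorem}
\begin{proof}
For $\Delta<14$, use Lemma~\ref{lem:path}. Otherwise let $b=\lfloor(\Delta-8)/2\rfloor\ge3$. If $n<4b^3$, the claim follows from Fact~\ref{fact:hp}. So let $k\ge1$ be the largest integer with $s:=4b^{3k}\le n$. Then $k=\Omega(\log n/\log\Delta)$. We survive $t=\lfloor b^2k/8\rfloor\ge k$ queries using $s$ vertices, and leave the others isolated.

Initially all $s$ vertices are live, there are no cells, and $H$ consists of $s/b$ disjoint cliques of size $b$, called \emph{blocks}. The adversary handles $Q_i$ as follows.
\begin{enumerate}
\item Let $Z$ be the set of live vertices of degree at least $2b$ in $H$. Split every cell that meets both $Z$ and its complement into these two parts. Close the cells inside $Z$ and kill all of $Z$.
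\item Form a set $R$ by taking one vertex of $L\cap Q_i$ from each block that has one. Split every cell that meets both $R$ and its complement into these two parts. Create a cell from the vertices of $R$ that are in no cell, if there are any. Choose one vertex in each cell inside $R$, link the chosen vertices along a path, and add $i$ to the signatures of these cells. Answer with the components of $H_i[Q_i]$.
\item Close every cell whose signature has size $k$.
\end{enumerate}
In step 2, the set $R$ is connected in $H_i$, and every other vertex of $L\cap Q_i$ has a neighbor in $R$ within its block. So the state remains valid. After the last query, we close all cells.

A vertex that is not killed in step 1 started the query with degree at most $2b-1$. It gains at most six edges during the query: one from each of two splits, two from the path in step 2, and two in step 3. Its degree is then at most $2b+5$. A vertex gains at most three more edges in the query that kills it, or two more in the final closing. In the end, all degrees are at most $2b+8\le\Delta$, and live vertices have degree at most $2b+7$.

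We next bound the number of killed vertices. After each step, the cells have distinct nonempty signatures of size at most $k$. Their number is thus at most $\sum_{j\le k}\binom tj\le(\ee t/k)^k\le b^{2k}$. The splits in steps 1 and 2 and the path in step 2 add at most $3b^{2k}$ edges per query. In total, they increase the sum of degrees by at most
\[
6tb^{2k}\le kb^{2k+2}\le b^{3k+1}=bs/4.
\]
A vertex whose cell is closed in step 3 has been in $R$ exactly $k$ times since it was last outside all cells. As $|R|\le s/b$, step 3 increases the sum of degrees by at most $2ts/(bk)\le bs/4$ in total.

The closings in step 1 affect only vertices that are already in $Z$. So each killed vertex went from degree $b-1$ to degree at least $2b$ through the edges just counted, and fewer than $s/2$ vertices are killed. More than $2b^3>2b+8$ vertices stay live, and hence two of them, $u$ and $v$, are nonadjacent. Both $H$ and $H+uv$ have maximum degree at most $\Delta$, and Lemma~\ref{lem:moves} completes the proof.
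\end{proof}

When only the degeneracy is bounded, a live vertex can receive any number of edges from vertices that are killed before it. The adversary can then start afresh logarithmically many times.

\begin{theorem}\label{thm:lb-degeneracy}
A deterministic algorithm needs $\Omega(\log^2n)$ CC queries to solve GR for graphs of degeneracy at most $2$.
\end{theorem}
\begin{proof}
Initially $H$ has no edges and all vertices are live. To \emph{drop} a vertex $x$ onto another vertex $u$ of its cell means to split off $\{x\}$ using the link $xu$, close $\{x\}$, and kill $x$.

The adversary works in \emph{epochs}. An epoch starts with no cells and some number $s$ of live vertices. We create the cell $L$, and the cells will partition $L$ throughout the epoch. Each of the next $t=\lfloor\log s\rfloor-2$ queries $Q_i$ is handled as follows.
\begin{enumerate}
\item Consider each cell $C$ that meets both $Q_i$ and its complement. If $|C|=2$, close it and kill both vertices. Otherwise, split it into $C\cap Q_i$ and $C\setminus Q_i$ using a link $xv$, where the part containing $x$ has at least two vertices. Then drop $x$ onto another vertex of its part.
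\item Close the one-vertex cells inside $Q_i$ and kill their vertices. Let $C_1,\dots,C_h$ be the remaining cells inside $Q_i$, and choose distinct $x_j,u_j\in C_j$. For each $j<h$, link $x_j$ to $u_{j+1}$ and drop $x_j$ onto $u_j$.
\item Add $i$ to the signatures of the cells inside $Q_i$, and answer with the components of $H_i[Q_i]$.
\end{enumerate}
The paths $u_jx_ju_{j+1}$ lie in $Q_i$ and join all cells inside it, so the state remains valid. A query at most doubles the number of cells and kills at most two vertices for each cell present before it. The $t$ queries therefore kill fewer than $2^{t+1}\le s/2$ vertices. To end the epoch, close all cells and kill the vertices in even positions of the resulting paths. At least $s/4$ vertices stay live.

In each operation above, every new edge has an endpoint that is killed at once, and no vertex being killed receives more than two new edges. Thus $L$ is independent in $H$ between operations, and each vertex has at most two live neighbors when it is killed.

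For large $n$, run $\lfloor(\log n)/4\rfloor$ epochs. At least $\sqrt n$ vertices stay live throughout, so each epoch lasts at least $(\log n)/2-3$ queries. Take two live vertices $u$ and $v$ at the end. Ordering the vertices by the time they were killed, with the live ones last, shows that $H$ and $H+uv$ have degeneracy at most $2$. Both agree with all answers by Lemma~\ref{lem:moves}.
\end{proof}

By Fact~\ref{fact:hp}, this bound is tight. The value $2$ is also the smallest possible, since graphs of degeneracy $1$ are forests and need only $\OO(\log n)$ deterministic queries.

\subsection{Randomized Algorithms}

If the hidden graph has sufficiently many small random pieces, then one of them is likely to behave like the adversary.

\begin{lemma}\label{lem:transfer}
Let $\cF$ be a family of graphs on $s\ge2$ given vertices for which every deterministic algorithm needs more than $t$ CC queries, and let $n\ge2^{s^4}$. Fix $m=\lfloor n/s\rfloor$ disjoint groups of $s$ vertices. Put an independent uniformly random member of $\cF$ on each group, and add no other edges. Any algorithm with $t$ CC queries reconstructs this graph with probability at most $\ee^{-2}$.
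\end{lemma}
\begin{proof}
By averaging, we may assume that the algorithm is deterministic. The answer to a query is equivalent to the answers to its intersections with the groups. Hence, given the answers so far, the graphs on the groups are independent, and each is uniform on the subfamily that agrees with the answers in its group. Call a group \emph{$j$-hard} if deterministic reconstruction within this subfamily needs more than $j$ queries.

Let $\varepsilon=1/|\cF|$. We claim that if $j$ queries remain and $z$ groups are $j$-hard, then the conditional probability of success is at most $(1-\varepsilon^j/2)^z$. For $j=0$, each of the $z$ groups has at least two equally likely graphs. For $j\ge1$, whatever the next query is, each $j$-hard group has a possible answer that leaves it $(j-1)$-hard. These answers occur independently, each with probability at least $\varepsilon$. By induction, the probability of success is at most
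\[
\big(1-\varepsilon+\varepsilon(1-\varepsilon^{j-1}/2)\big)^z=(1-\varepsilon^j/2)^z.
\]

Initially all groups are $t$-hard. Querying all pairs always suffices, so $t<s^2/2$. Also $|\cF|\le2^{s^2/2}$. Thus $m\varepsilon^t\ge\lfloor2^{s^4}/s\rfloor\cdot2^{-s^4/4}\ge4$, and $(1-\varepsilon^t/2)^m\le\ee^{-2}$.
\end{proof}

\begin{theorem}\label{thm:lb-rand}
A randomized algorithm needs $\Omega(\log\log n)$ CC queries to solve GR for linear forests. For $2\le\Delta<n$, it needs $\Omega(\Delta^2\log\log n/\log\Delta)$ CC queries for graphs of maximum degree at most $\Delta$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:transfer} with $s=\lfloor(\log n)^{1/4}\rfloor$. Lemma~\ref{lem:path} gives the first claim, and Theorem~\ref{thm:lb-det} gives the second when $\Delta<s$. When $\Delta\ge s$, we have $\log\log n/\log\Delta=\OO(1)$, and Fact~\ref{fact:hp} applies.
\end{proof}

Randomness without adaptivity does not give a doubly logarithmic bound.

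\begin{theorem}\label{thm:lb-nonadaptive}
A non-adaptive randomized algorithm needs $\Omega(\log n)$ CC queries to solve GR for linear forests.
\end{theorem}
\begin{proof}
Suppose that there are $t\le(\log n)/5$ queries, and let $g=2^{t+1}+1$. Fix $m=\lfloor n/g\rfloor$ disjoint groups of $g$ vertices. In each group, independently choose one of its $P\le g^3$ three-vertex paths uniformly at random, and add no other edges. By averaging, we may assume that the algorithm is deterministic.

Every group has three vertices that belong to exactly the same queries, and all paths on these three vertices give the same answers. The $P^m$ hidden graphs thus produce at most $(P-1)^m$ sequences of answers. The probability of success is at most $(1-g^{-3})^m$, which tends to zero because $g^4=\OO(n^{4/5})$.
\end{proof}

\section{Hereditary Graph Classes}

We now show that no other randomized growth rate below $\log n$ occurs. Call a class \emph{tame} if there is a constant $\Delta$ such that every component of every member is complete or has maximum degree at most $\Delta$. A class of bounded degeneracy is tame exactly when its degrees are bounded.

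\begin{theorem}\label{thm:classes}
Let $\cC$ be a hereditary graph class.
\begin{enumerate}
\item If $\cC$ is tame and does not contain all paths, then $\Rand_\cC(n)\le\Det_\cC(n)=\OO(1)$.
\item If $\cC$ is tame and contains all paths, then $\Rand_\cC(n)=\Theta(\log\log n)$ and $\Det_\cC(n)=\Theta(\log n)$.
\item If $\cC$ is not tame, then $\Rand_\cC(n)=\Omega(\log n)$. If it also has bounded degeneracy, then $\Rand_\cC(n)=\Theta(\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, the non-complete components have bounded degree and, since shortest paths are induced, bounded diameter. So their size is at most a constant $h$. Query $V$. Components with more than $h$ vertices are complete. In all other components we test all pairs with $\binom h2$ queries, each containing at most one pair from every component.

In the second case, $\cC$ contains all linear forests, so Lemma~\ref{lem:path} and Theorem~\ref{thm:lb-rand} give the lower bounds. For the upper bounds, query $V$, so that $G^+$ has no edges between components. Then run Algorithm~\ref{alg:degree} or the algorithm of Corollary~\ref{cor:det} with one change: when a vertex violates a degree test, declare its component complete and set that component aside. Apply Lemma~\ref{lem:shatter} to the graph that keeps only the edges of components of maximum degree at most $\Delta$. Together with Lemma~\ref{lem:prune}, it shows that none of these components is set aside, with high probability in the randomized algorithm and always in the deterministic one. All declarations are then correct, and Lemma~\ref{lem:finish} recovers the rest of the graph.

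For the third case, consider three families: stars, complete graphs with one edge removed, and complete graphs with one pendant vertex added. We claim that $\cC$ contains all large members of one of them. Otherwise, by heredity, there is an $h$ such that no graph in $\cC$ has an induced $K_{1,h}$, an induced $K_{h+2}$ minus an edge, or an induced $K_{h+1}$ with a pendant vertex. By Ramsey's theorem, every vertex of sufficiently large degree then lies in a maximal clique $M$ with $|M|\ge2h$. If $M$ is not a whole component, some $x\notin M$ has a neighbor $y\in M$ and a non-neighbor $z\in M$. If $x$ has $h$ neighbors in $M$, these together with $x$ and $z$ induce $K_{h+2}$ minus an edge. Otherwise $x$ has $h$ non-neighbors in $M$, and these together with $x$ and $y$ induce $K_{h+1}$ with a pendant vertex. So $M$ is a component and $\cC$ is tame, a contradiction.

Each of the three families has at least $n-1$ graphs on $V$ among which every query has at most two possible answers. For stars, vary the center: a query is connected or has no edges. For the second family, vary the missing edge: a query is connected unless it is exactly that pair. For the third, fix the pendant vertex $x$ and vary its neighbor: a query $Q$ is connected or has the components $\{x\}$ and $Q\setminus\{x\}$. On a uniformly random one of these graphs, $t$ queries succeed with probability at most $2^t/(n-1)$. This proves the lower bound, and Theorem~\ref{thm:degeneracy} gives the upper bound.
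\end{proof}

\section{Conclusions}

We showed that hereditary classes of bounded degeneracy have exactly three randomized CC query complexities: constant, $\log\log n$, and $\log n$. Randomness gives an exponential saving for bounded degree and a quadratic saving for bounded degeneracy.

The dependence on the parameters is not fully settled. For unbounded $\Delta$ below $\log^2n$, our randomized bounds differ by a factor of up to $\OO(\log\Delta)$. We have not optimized the exponent of $d$ in Theorem~\ref{thm:degeneracy}, and the bound $\OO(d^2\log^2n)$ of~\cite{HP} remains better for large $d$. It would be interesting to know whether $\OO(d^2\log n)$ queries suffice.

Another direction is to complete the deterministic classification. Hereditary classes of bounded degeneracy and unbounded degree have deterministic complexity between $\log n$ and $\log^2n$, and both extremes occur. We do not know whether an intermediate rate is possible, or where planar graphs lie.

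\end{document}
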